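# Cost-Aware Learning of Causal Graphs with Polylogarithmically Many Spare Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum cost intervention design: orient a chordal essential graph using at most $m$ non-adaptive interventions of least total cost. If the graph has $n$ vertices and chromatic number $\chi$, a design exists exactly when $2^m\ge\chi$. Lindgren, Kocaoglu, Dimakis and Vishwanath gave a $(2+\varepsilon)$-approximation when $2^m\ge 32\chi\log n$. We give a deterministic $(1+\varepsilon)$-approximation whenever $2^m\ge\chi+\log^6\chi$. Its running time is $f(\varepsilon)$ times a fixed polynomial. We also show that an additive term of at least logarithmic size is necessary. Under the Exponential Time Hypothesis, there is a constant $c>0$ such that $2^m\ge\chi+c\log\chi$ does not allow even a $4$-approximation.

## 1 Introduction

Observational data determine a causal graph only up to its essential graph. The remaining edges have to be oriented by experiments, and some variables cost much more to manipulate than others. Kocaoglu, Dimakis and Vishwanath [14] asked for the cheapest collection of at most $m$ interventions that is sure to orient every edge.

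Lindgren, Kocaoglu, Dimakis and Vishwanath [15] proved that this problem is NP-hard. Their main theorem gives a greedy algorithm with ratio $2+e^{-\Omega(m)}+n^{-1}$, provided that $m\ge\log\chi+\log\log n+5$. This leaves two questions: whether the factor $2$ can be removed, and how close $m$ can be to the feasibility threshold $\log\chi$.

A design with $m$ interventions is a proper coloring with $2^m$ colors. We therefore measure the distance from infeasibility by the number of *spare colors*, $2^m-\chi$. The theorem of [15] needs order $\chi\log n$ spare colors, and even one extra intervention supplies at least $\chi$ of them. We show that the number actually needed is polylogarithmic in $\chi$.

Our contributions:

- We show that $c\log\chi$ spare colors do not suffice for a polynomial-time $4$-approximation, assuming the Exponential Time Hypothesis (ETH).
- We give a deterministic $(1+\varepsilon)$-approximation with $\log^6\chi$ spare colors, regardless of $n$.
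- We deduce that near-optimal cost is attainable with the least possible number of interventions, $m=\lceil\log\chi\rceil$, for all $\chi$ outside a set of density zero.

## 2 Minimum Cost Intervention Design

### 2.1 Relevant Graph Theory Concepts

Logarithms are in base two. The vertices of a chordal graph can be ordered so that the set $N_v$ of earlier neighbors of each vertex $v$ is a clique. We call $Q_v=N_v\cup\{v\}$ the *bag* of $v$, so $|Q_v|\le\chi$. Such an order, an optimal coloring and a maximum weight independent set can all be found in polynomial time [11].

In the *elimination forest*, the parent of $v$ is the last vertex of $N_v$, and $v$ is a root if $N_v=\emptyset$. The set $N_v$ is contained in the bag of the parent. Hence $N_v$ consists of ancestors of $v$, and the bags containing a vertex $u$ form a subtree rooted at $u$. Every vertex counts as its own ancestor.

Join each non-leaf to one child with the most descendants. This partitions the forest into *heavy paths*. A path starting at a root meets at most $1+\log n$ of them [18]. We write $L(u)$ for the part of the heavy path of $u$ that starts at $u$ and goes down.

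### 2.2 Graph Separating Systems and Colorings

We assume causal sufficiency, so the undirected part $G$ of the essential graph is chordal. Interventions $I_1,\dots,I_m$ are guaranteed to orient $G$ exactly when they form a *graph separating system*: each edge has exactly one endpoint in some $I_j$ [14]. Recording which interventions contain each vertex gives the following equivalent formulation [14, 15].

**Definition 1 (Minimum Cost Intervention Design).** The input is a chordal graph $G=(V,E)$, rational weights $w_v\ge0$, and an integer $m$ with $2^m\ge\chi$. The goal is a proper coloring $c:V\to\{0,1\}^m$ minimizing
$$\mathrm{cost}(c)=\sum_{v\in V}w_v\|c(v)\|_1 .$$

The minimum is denoted $\mathrm{OPT}$. The *level* of a color is its number of ones. Throughout,
$$q=2^m,\qquad s=q-\chi,\qquad b_i=\binom mi .$$

## 3 Related Work

Kocaoglu et al. [14] solve the problem when the number of interventions is unrestricted, and propose the greedy algorithm. To our knowledge, the theorem of Lindgren et al. [15] is the best published guarantee for general chordal graphs. We reuse their exchange argument, which gives the zero color to a maximum weight independent set. Addanki et al. [1] study strongly separating systems for complete graphs. Addanki, McGregor and Musco [2] treat arbitrary graphs and allow some edges to remain unseparated.

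The closest algorithmic work is by DeHaan and Friggstad [6], on maximum $k$-colorable subgraphs of chordal graphs. They use dynamic programming for small $k$ and round a linear program along an elimination order for large $k$. We follow that outline. Their rounding is independent and discards the vertices that do not fit. Here every vertex must be colored and almost every color may be needed, so the rounding has to be different.

Several tools come from elsewhere. Blikstad et al. [4] rescale probabilities by remaining availability, suspend the updates at a threshold, and analyze the result by martingales, in the setting of online edge coloring. Our Lemma 7 bounds the total movement of an averaging process, in the spirit of Chazelle [5]. Lemma 5 is the standard bit-by-bit rounding of discrepancy theory [16, 8]. We derandomize with pessimistic estimators [17]. In the hardness proof, the use of full cliques to force permutations of colors goes back to Garey et al. [10].

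## 4 Hardness with Few Spare Colors

ETH implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [13].

**Theorem 2.** *There is a constant $c>0$ such that, under ETH, minimum cost intervention design has no polynomial-time $4$-approximation on instances with $2^m-\chi=\lceil cm\rceil$. The same holds for instances with $2^m=\chi$.*

In particular, the guarantee of [15] cannot be extended to every feasible $m$ by any polynomial-time algorithm.

The proof is in Appendix B. A clique of size $\chi$ misses only $s$ colors, so nearly all cheap colors must appear on it. We build a tree of tests in which each failed test traps a cheap color on a vertex of weight zero. If the formula is unsatisfiable, using cheap colors on many weighted vertices would trap more cheap colors than exist.

## 5 Approximation Guarantees for Minimum Cost Intervention Design

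For $\varepsilon\in(0,1]$, set
$$\gamma=\frac1{\lceil 20/\varepsilon\rceil},\qquad \delta=\frac\gamma m,\qquad \eta=\frac\delta4,\qquad \beta=\frac{10^4m}{\delta^2}.$$
Some instances are solved exactly, as described in Appendix A.1. For the others, we give the zero color to a maximum weight independent set $S_0$. Bags and heavy paths then refer to $G'=G-S_0$.

**The linear program.** Define capacities for the levels $1,\dots,m$ by
$$\kappa_1=(1-\gamma)(b_1+1),\qquad \kappa_i=(1-\gamma)b_i\ \ (i=2,3,4),\qquad \kappa_6=b_6+\gamma\sum_{j=0}^4b_j,$$
and $\kappa_i=b_i$ otherwise. They sum to $q$. We write $x_i(U)=\sum_{v\in U}x_{v,i}$, and likewise for other arrays. Let $x\ge0$ solve
$$\min\sum_{v\in G'}w_v\sum_{i=1}^m i\,x_{v,i}\qquad\text{subject to}\qquad \sum_i x_{v,i}=1,\quad x_i(Q_v)\le\kappa_i\quad\text{for all }v,i. \tag{LP}$$
Put
$$z_{v,i}=(1-\delta)x_{v,i},\qquad r_i=(1-\delta)\kappa_i+\beta,\qquad p_{v,i}=r_i-z_i(N_v).$$
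Here $r_i$ is the supply of colors for level $i$, and $p_{v,i}$ is the part of it that the fractional solution leaves free for $v$. Note that $p_{v,i}\ge\beta+z_{v,i}$.

**Palettes.** Partition the nonzero colors into ordered lists $P_1,\dots,P_m,P_*$. The list $P_i$ has $\lfloor r_i\rfloor$ colors and begins with $\min\{\lfloor r_i\rfloor,b_i\}$ colors of level $i$. Its remaining positions are filled with colors left over after these initial choices. All other nonzero colors form $P_*$.

**Forecasts.** We choose vectors $y_v\in\mathbb R^m$ in the vertex order. When $v$ is reached, let
$$Z_{v,i}=r_i-y_i(N_v),\qquad \bar y_{v,i}=z_{v,i}\,\frac{Z_{v,i}}{p_{v,i}} .$$
Thus $\bar y_v$ rescales $z_v$ by the ratio of actual to planned free supply.

For an ancestor $u$ of $t$, the *forecast* $F_i(u,t)$ is the value that $Z_{t,i}$ would take if we kept $y$ on the strict ancestors of $u$ and successively set $y_v=\bar y_v$ along the path from $u$ to $t$. In particular, $F_i(t,t)=Z_{t,i}$. A vertex $u$ is *safe* if
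$$|F_i(u,t)-p_{t,i}|\le\eta\,p_{t,i}\qquad\text{for all } i \text{ and all } t\in L(u).$$
At a safe vertex, $\sum_i\bar y_{u,i}\le(1-\delta)(1+\eta)\le1$.

A heavy path with top vertex $u$ is *good* if all vertices of $Q_u$ are safe and the heavy path of the parent of $u$, if there is one, is good.

**Algorithm 1: Rounding with Forecasts**

1. Give $S_0$ the zero color and solve (LP).
2. Process the vertices $v$ of $G'$ in order.
   - If $v$ is safe, then with probability $\bar y_{v,i}$ give it label $i$ and set $y_v=e_i$. With the remaining probability give it label $*$ and set $y_v=0$.
   - If $v$ is unsafe, set $y_v=\bar y_v$.
3. On each good heavy path, label the unsafe vertices by interval rounding (Lemma 5).
4. Color the vertices in order. A vertex $v$ on a good path takes the first color in the palette of its label that is unused on $N_v$. Any other vertex takes any nonzero color unused on $N_v$.

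Our main result concerns the derandomized form of this algorithm.

**Theorem 3.** *There is a deterministic algorithm that, given $\varepsilon\in(0,1]$ and an instance with*
$$2^m\ \ge\ \chi+\min\{\chi,\ \log^6\chi\},$$
*returns a graph separating system of size at most $m$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is $f(\varepsilon)$ times a fixed polynomial in the input length.*

This hypothesis holds on every instance covered by the main theorem of [15].

The proof is in Appendix A and has three parts. First, forecasts are martingales whose variance is bounded independently of the depth of the forest. Second, a heavy path of any length has only $q^3$ essentially different forecasts, so each vertex is safe with high probability. Third, unsafe vertices add no randomness. The forecasts on a good path therefore never move much beyond the tolerance, and no palette runs out.

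At $m=\lceil\log\chi\rceil$, the hypothesis can fail only if $\chi$ is within $\log^6\chi$ of $2^m$. Counting these values gives the following.

**Corollary 4.** *The guarantee of Theorem 3 holds for every feasible $m$, including $m=\lceil\log\chi\rceil$, for all but $O(\log^7X)$ values of $\chi\le X$.*

We have not optimized the constants, and our $f(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$. Under ETH, Theorems 2 and 3 place the number of spare colors needed for an approximation scheme between $c\log\chi$ and $\log^6\chi$. The exact exponent remains open.

# Appendix

## A Proof of the Approximation Guarantee

### A.1 Background and Exactly Solvable Cases

Suppose $m\ge\chi$. Give $S_0$ the zero color and color $G'$ with unit vectors. This is optimal, since every design costs at least $w(V\setminus S_0)$ [14].

For any $m$, dynamic programming over the colorings of the bags of $G$ finds an optimum in time $q^{O(q)}$ times a polynomial. We use it if $q^q\le n$, or if $m$ is below a threshold $m_0=\mathrm{poly}(1/\varepsilon)$. We may therefore assume
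$$m_0\le m<\chi,\qquad \log n<mq .$$

If $\chi\le q/2$, then $s\ge2^{m-1}$. Otherwise $s<\chi$, and the hypothesis of Theorem 3 gives $s\ge(m-1)^6$. Since $m\beta/\delta=10^4m^5/\gamma^3$, a large enough $m_0$ ensures
$$\delta s\ge6m\beta. \tag{1}$$
Consequently $\sum_ir_i=(1-\delta)q+m\beta\le q-1$, so the palettes exist.

Next, $\beta=O(m^3/\gamma^2)$, while $\delta b_5=\Theta(\gamma m^4)$ and $\delta b_6=\Theta(\gamma m^5)$. Also $\kappa_6-b_6=O(\gamma m^4)$. For large $m_0$ we therefore have
$$r_i\le b_i\qquad(5\le i\le m-5), \tag{2}$$
as well as
$$\gamma m\ge4,\qquad m\le(1+\gamma)(m-4),\qquad 6mq^{-6}+8m\,e^{-\gamma^2m/64}\le\gamma. \tag{3}$$

In every run, $y_v\ge0$ and $y_i(Q_v)\le r_i$. To see this by induction, note that $Z_{v,i}\ge0$ because $N_v$ lies in the parent's bag. If $v$ is unsafe, then $0\le y_{v,i}=\bar y_{v,i}\le Z_{v,i}$. If $v$ is safe, then $0\le y_{v,i}\le1\le(1-\eta)\beta\le Z_{v,i}$.

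Step 3 uses the following standard fact.

**Lemma 5.** *Suppose each of a family of intervals of a path carries a probability vector on $m+1$ labels. In polynomial time we can label the intervals so that, at every point and for every label, the number of intervals through that point with that label is within $m+1$ of the corresponding fractional sum.*

*Proof.* Choose $D$ with $2^D$ at least the number of intervals. Round each entry up or down to a multiple of $2^{-D}$, keeping each vector's sum equal to one. This changes each sum at a point by at most one.

For $d=D,\dots,1$, proceed as follows. Each vector has an even number of entries that are odd multiples of $2^{-d}$. Pair these entries. For each pair of labels $\{i,j\}$, consider the intervals in which $i$ was paired with $j$, and let $A$ be their point–interval incidence matrix. This matrix is totally unimodular, so we can find a $0/1$ vector $\xi$ with
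$$\lfloor A\mathbf 1/2\rfloor\le A\xi\le\lceil A\mathbf 1/2\rceil .$$
Move mass $2^{-d}$ from $i$ to $j$ where $\xi=1$, and from $j$ to $i$ where $\xi=0$.

All entries become nonnegative multiples of $2^{1-d}$. Each label belongs to $m$ pairs, so each sum at a point changes by at most $m2^{-d}$. After the last round the vectors are integral, and the total error is at most $m+1$. ∎

### A.2 Concentration of the Forecasts

Fix a level $i$ and omit it from the notation. Let $u_1,u_2,\dots$ be a downward path starting at a root. We describe the forecasts by a Markov chain. Its states at time $j$ are the vertices of $N_{u_j}$ and one more state $\circ$, which represents free supply. A transition has two parts.

- *Split.* From $\circ$, move to $u_j$ with probability $z_{u_j}/p_{u_j}$. In all other cases stay put.
- *Merge.* From any vertex outside $N_{u_{j+1}}$, move to $\circ$.

Define two mass vectors at time $j$, each nonnegative with total $r\le q$. The *planned mass* $\mu_j$ equals $z$ on $N_{u_j}$ and $p_{u_j}$ at $\circ$. The *actual mass* $M_j$ equals $y$ on $N_{u_j}$ and $Z_{u_j}$ at $\circ$. The transition carries $\mu_j$ to $\mu_{j+1}$. If $y_{u_j}=\bar y_{u_j}$, it also carries $M_j$ to $M_{j+1}$.

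Let $t=u_J$, and let $h_j(a)$ be the probability of being at $\circ$ at time $J$ when starting from $a$ at time $j$. Then
$$F(u_j,t)=\sum_aM_j(a)h_j(a),\qquad F(u_1,t)=r\,h_1(\circ)=p_t. \tag{4}$$

**Lemma 6.** *Let $u$ be an ancestor of $t$, let $\sigma\ge\min\{p_t,r-p_t\}$, and let $0<\lambda\le1$. Then $\mathbb E F(u,t)=p_t$ and*
$$\Pr\big[\,|F(u,t)-p_t|\ge\lambda\sigma\,\big]\le2e^{-\lambda^2\sigma/16}.$$

*Proof.* Define $h_j'$ like $h_j$, but starting just after the split at time $j$. Put
$$a_j=h'_j(u_j)-h'_j(\circ)\in[-1,1],\qquad \xi_j=y_{u_j}-\bar y_{u_j}.$$
The numbers $a_j$ are deterministic. Choosing $y_{u_j}$ in place of $\bar y_{u_j}$ moves mass $\xi_j$ from $\circ$ to $u_j$ just after the split. Hence
$$F(u_{j+1},t)-F(u_j,t)=a_j\xi_j. \tag{5}$$

At an unsafe vertex, $\xi_j=0$. At a safe vertex, $|\xi_j|\le1$, and given the past, $\xi_j$ has mean zero and variance at most $\bar y_{u_j}\le2z_{u_j}$. So the forecasts form a martingale. Since $e^x\le1+x+x^2$ on $[-1,1]$,
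$$\mathbb E\big[e^{\theta a_j\xi_j}\mid\text{past}\big]\le\exp\big(2\theta^2z_{u_j}a_j^2\big)\qquad(|\theta|\le1). \tag{6}$$

Now let $E_j=\sum_a\mu_j(a)h_j(a)^2$. The states combined by the merge have equal values of $h'_j$, so the merge does not affect this sum. For the split, $h_j(\circ)$ is the average of $h'_j(u_j)$ and $h'_j(\circ)$ with weights $z_{u_j}$ and $p_{u_j}-z_{u_j}$. Therefore
$$E_{j+1}-E_j=z_{u_j}\Big(1-\frac{z_{u_j}}{p_{u_j}}\Big)a_j^2\ \ge\ \tfrac12z_{u_j}a_j^2 .$$
We have $E_1=p_t^2/r$ and $E_J=p_t$. Summing gives
$$\sum_{j<J}z_{u_j}a_j^2\le2p_t(1-p_t/r)\le2\sigma. \tag{7}$$
By (5)–(7) and Markov's inequality, each tail has probability at most $\exp(4\theta^2\sigma-\theta\lambda\sigma)$ for $0<\theta\le1$. Take $\theta=\lambda/8$. ∎

### A.3 Bound on the Number of Relevant Forecasts

A heavy path can be exponentially long in $q$, so we cannot take a union bound over all of it.

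**Lemma 7.** *For each $u$ and $i$, we can compute in polynomial time a set $T_{u,i}\subseteq L(u)$ of size at most $q^3$, independent of the random choices, with the following property. If $u$ is unsafe, then*
$$|F_i(u,t)-p_{t,i}|\ge\eta\,p_{t,i}/2\qquad\text{for some } i \text{ and some } t\in T_{u,i}.$$

*Proof.* Fix $i$ and run the chain along $L(u)$, naming times by vertices. States of planned mass zero have no actual mass and are never entered, so we ignore them.

Start the chain at a state $a$ at time $u$. At any later moment, let the *density* $\rho(b)$ be the probability of state $b$ divided by its planned mass $\mu(b)$. Let $\pi_t(a)$ be the density of $\circ$ at time $t$. Consider the potential
$$\Phi=\sum_{\{b,b'\}}\mu(b)\mu(b')\,|\rho(b)-\rho(b')| .$$
Initially $\Phi=r-\mu(a)\le q$. A split divides $\circ$ into two states of the same density, so it changes neither $\Phi$ nor $\rho(\circ)$.

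Perform each merge one state at a time. Merging $b$ into $\circ$ replaces their densities by the weighted average. By convexity, the terms of $\Phi$ involving any third state do not increase in total. Thus $\Phi$ falls by at least $\mu(b)\mu(\circ)|\rho(b)-\rho(\circ)|$. Meanwhile $\rho(\circ)$ moves by
$$\frac{\mu(b)}{\mu(b)+\mu(\circ)}\,|\rho(b)-\rho(\circ)| .$$
Since $\mu(\circ)\ge\beta$ at all moments, this movement is at most $\beta^{-2}$ times the fall in $\Phi$. Hence $t\mapsto\pi_t(a)$ has total variation at most $q/\beta^2$.

There are at most $q$ starting states. So the sequence of vectors $\pi_t$ has total $\ell_1$-length at most $q^2/\beta^2$. Select $u$, then scan $L(u)$ and select $t$ whenever $\pi_t$ is at distance more than $\eta/(2q)$ from the last selected vector. The selected set $T_{u,i}$ has size at most $1+2q^3/(\eta\beta^2)\le q^3$.

By (4), $F(u,t)/p_t=\sum_aM(a)\pi_t(a)$, where the actual masses at time $u$ satisfy $0\le M(a)\le q$. Every ratio $F(u,t)/p_t$ is therefore within $\eta/2$ of the ratio at a selected vertex. ∎

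### A.4 The Algorithm Always Finds a Proper Coloring

**Lemma 8.** *In every run, Algorithm 1 returns a proper coloring. For each vertex $t$ on a good path and each label $i\in\{1,\dots,m,*\}$, at most $|P_i|$ vertices of $Q_t$ have label $i$.*

*Proof.* Consider a good path. We claim that for each $v$ on it,
$$|F_i(v,t)-p_{t,i}|\le\eta p_{t,i}+1\qquad\text{for all } i \text{ and } t\in L(v).$$
The top vertex is safe, so the claim holds there. At a safe vertex the deviation is at most $\eta p_{t,i}$, and by (5) the next step changes it by at most one. At an unsafe vertex the forecasts do not change. This proves the claim. Since $\eta\beta\ge1$, it gives
$$|Z_{t,i}-p_{t,i}|\le\tfrac\delta2\,p_{t,i}\qquad\text{for every } t \text{ on the path}. \tag{8}$$

It follows that $\sum_i\bar y_{t,i}\le(1-\delta)(1+\delta/2)\le1$. Setting $y_{t,*}=1-\sum_iy_{t,i}$ therefore gives a probability vector at each vertex of the path. Step 3 applies Lemma 5 to these vectors for the unsafe vertices $v$, with the intervals $\{t\text{ on the path}:v\in Q_t\}$.

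Any vertex of $Q_t$ that is off the path lies in the bag of the top vertex, and so is safe. The vectors of safe vertices agree exactly with their labels. Thus, for every label $i$, including $*$, the number of vertices of $Q_t$ labeled $i$ is at most
$$y_i(Q_t)+m+1\le y_i(N_t)+m+2 .$$
For $i\ne*$, the right side equals $r_i-Z_{t,i}+m+2$. This is at most $r_i$, because $Z_{t,i}\ge\beta/2$ by (8).

For the label $*$, let $d=|N_t|$, so that $q-d\ge s$. We have $\sum_iz_i(N_t)=(1-\delta)d$ and $\sum_ip_{t,i}=(1-\delta)(q-d)+m\beta$. By (8) and (1),
$$
\begin{aligned}
y_*(N_t)&=\delta d+\sum_i(Z_{t,i}-p_{t,i})\\
&\le\delta d+\tfrac\delta2(q-d)+m\beta\\
&\le\delta q-\tfrac\delta2s+m\beta\ \le\ \delta q-2m\beta .
\end{aligned}
$$
On the other hand, $|P_*|\ge q-1-\sum_ir_i=\delta q-m\beta-1$. Since $m\beta\ge m+3$, the bound for $*$ follows.

The union of the good paths is closed under taking ancestors. So all earlier neighbors of a vertex on a good path use the palettes of their own labels, and Step 4 finds a color for that vertex. Any other vertex has at most $\chi-1\le q-2$ earlier neighbors, so a nonzero color is available. Finally, only the independent set $S_0$ receives the zero color. ∎

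### A.5 Bound on the Cost

Let $\mathrm{LP}$ denote the optimal value of (LP). The first step below is the exchange argument of [15].

**Lemma 9.** *The program (LP) is feasible, and $\mathrm{LP}\le(1+5\gamma)\mathrm{OPT}$.*

*Proof.* Let $c^*$ be an optimal coloring and let $S^*$ be its zero class. Give each $v\notin S_0$ the level $\max\{1,\|c^*(v)\|_1\}$. The weighted sum of these levels is at most
$$\mathrm{OPT}-w(S_0\setminus S^*)+w(S^*\setminus S_0)\le\mathrm{OPT}.$$
A clique has at most $b_1+1$ vertices of level $1$ and at most $b_i$ of each level $i\ge2$. Now move a $\gamma$ fraction of every vertex of level at most $4$ to level $6$. The result satisfies the capacities $\kappa_i$, and the cost grows by a factor of at most $1+5\gamma$. ∎

For $v\in G'$, let $D_v$ be the union of $Q_v$ and the bags of the top vertices of all heavy paths met on the way from the root to $v$. Then $|D_v|\le(2+\log n)q\le q^3$. If all vertices of $D_v$ are safe, then $v$ lies on a good path.

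We count two kinds of deviations.

- Let $A_v$ be the number of triples $(u,i,t)$ with $u\in D_v$, $t\in T_{u,i}$ and $|F_i(u,t)-p_{t,i}|\ge\eta p_{t,i}/2$. There are at most $q^7$ candidate triples. By Lemma 6 with $\sigma=p_{t,i}$, each deviates with probability at most $2e^{-\eta^2\beta/64}\le2q^{-14}$. So $\mathbb EA_v\le2q^{-7}$.
- Let $B_v$ be the number of levels $i\le4$ with $|Z_{v,i}-p_{v,i}|\ge\gamma b_i/2$. For these levels, $r_i-p_{v,i}\le\kappa_i\le b_i$. Lemma 6 with $\sigma=b_i\ge m$ gives $\mathbb EB_v\le8e^{-\gamma^2m/64}$.

Put $\Lambda_v=m-\sum_{i=1}^m(m-i)y_{v,i}$. For a safe vertex, this equals its label, with $*$ read as $m$.

**Lemma 10.** *In every run, the output coloring satisfies*
$$\|c(v)\|_1\le(1+\gamma)\Lambda_v+3mqA_v+mB_v\qquad(v\in G'). \tag{9}$$

*Proof.* We always have $\Lambda_v\ge-mq$, since $\sum_iy_{v,i}\le\sum_ir_i\le q$. So if $A_v\ge1$, the right side is at least $m$.

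Suppose $A_v=0$. By Lemma 7, all of $D_v$ is safe. Thus $v$ is on a good path and $\Lambda_v\ge1$. The claim is immediate if $B_v\ge1$ or if $v$ has label $*$. Otherwise let $i$ be the label of $v$.

- If $i\ge m-4$, then $m\le(1+\gamma)i$ by (3).
- If $5\le i\le m-5$, then all colors of $P_i$ have level $i$, by (2).
- If $i\le4$, then since $Q_v$ is safe and $B_v=0$, the number of its vertices with label $i$ is
$$y_i(Q_v)=1+z_i(N_v)+p_{v,i}-Z_{v,i}\le2+(1-\gamma/2)b_i\le b_i .$$
So $v$ takes one of the first $b_i$ colors of $P_i$, and this color has level $i$. ∎

Let $X_v=\sum_ii\,x_{v,i}\ge1$. Lemma 6 gives $\mathbb EZ_{v,i}=p_{v,i}$, and hence $\mathbb Ey_{v,i}=z_{v,i}$. Therefore
$$\mathbb E\Lambda_v=(1-\delta)X_v+\delta m\le X_v+\gamma .$$
By (3), the right side of (9) has expectation at most
$$(1+\gamma)(X_v+\gamma)+\gamma\le(1+4\gamma)X_v. \tag{10}$$
Thus Algorithm 1 has expected cost at most $(1+4\gamma)\mathrm{LP}$.

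### A.6 Derandomization and Proof of Theorem 3

Multiply the right side of (9) by $w_v$ and sum over $v$. At any stage of Step 2, form an estimator $\Psi$ from this sum by two substitutions.

First, for each unprocessed $v$, replace $y_{v,i}$ by its conditional expectation. By (5), this is $z_{v,i}F_i(u,v)/p_{v,i}$, where $u$ is the first unprocessed ancestor of $v$.

Second, each event counted by $A_v$ or $B_v$ has the form $|\sum_ja_j\xi_j|\ge\lambda\sigma$ from Lemma 6. With $\theta=\lambda/8$, replace its indicator by
$$\sum_{\pm}\exp\Big(\pm\theta\sum_{j\text{ processed}}a_j\xi_j+2\theta^2\sum_{j\text{ unprocessed}}z_{u_j}a_j^2-\theta\lambda\sigma\Big).$$

By (7), this expression starts at no more than the probability bound of Lemma 6. So (10) gives $\Psi\le(1+4\gamma)\mathrm{LP}$ initially. By (6), $\Psi$ is a supermartingale. At the end, each expression dominates its indicator, so $\Psi$ is at least the cost of the output.

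At each safe vertex, evaluate $\Psi$ for each of the at most $m+1$ outcomes of positive probability, to additive accuracy $\gamma\,\mathrm{LP}/(2n)$, and choose the smallest. (If $\mathrm{LP}=0$, all weights in $G'$ vanish and any choice works.) The output is proper by Lemma 8. By Lemma 9, its cost is at most
$$(1+5\gamma)\mathrm{LP}\le(1+5\gamma)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

It remains to check the running time. Recall that $m<n$. For each level $i$, the vectors $y$ and the forecasts have a common denominator, namely the product of the denominators of $r_i$ and of all ratios $z_{v,i}/p_{v,i}$. They therefore have polynomial bit length. The estimator has polynomially many terms, and each exponent is at most $n$. Since $\mathrm{LP}\ge\sum_{v\in G'}w_v$, polynomially many bits of precision suffice.

Finally, order the colors by level and then lexicographically. Each palette can be stored as $O(m)$ intervals in this order, and only its first $n$ colors are ever needed. This proves Theorem 3. ∎

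## B Proof of Hardness

### B.1 A Gap Problem

We start from a standard consequence of short PCPs, using the constructions of [9, 3]. Fix $\alpha=0.001$.

**Lemma 11.** *There are a constant $\Delta\ge1$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $\nu$ clauses to an integer $k$ and a graph $H$ with $N\le\nu\log^{O(1)}\nu$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, $H$ has an independent set of size $k$. Otherwise every independent set has size less than $\alpha k$.*

*Proof.* Dinur's short PCP theorem and preprocessing lemma [7] give, in polynomial time, binary constraints over a constant alphabet on the edges of a constant-degree regular expander of size $\nu\log^{O(1)}\nu$. The constraints are satisfiable if the formula is. Otherwise every assignment violates at least a fixed positive fraction of them.

The probability that a random walk on an expander avoids a fixed positive fraction of the edges tends to zero with the length of the walk, uniformly in the size of the graph [7, 12]. Choose a constant length for which it is below $\alpha$, and let $k$ be the number of walks of that length.

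A vertex of $H$ is a walk together with an assignment to its vertices that satisfies its edges. Two vertices of $H$ are adjacent if their assignments conflict. The degree is bounded by a constant. A satisfying assignment gives an independent set of size $k$. Conversely, an independent set of size $j$ extends to an assignment that satisfies all edges on $j$ distinct walks. ∎

We may assume that $k\le N$ and that $N$ is large, since otherwise satisfiability is easy to decide.

### B.2 The Construction

Let $c>0$ be a small rational constant, fixed below. Let
$$T=\lceil N^{0.9}\rceil,\qquad m=\lceil\log(4TN)\rceil,\qquad s\in\{0,\lceil cm\rceil\},\qquad \chi=2^m-s .$$
Then $2^m<8TN$ and $\chi\ge(T+1)N$. Also put
$$g=s+1,\qquad \tau=\frac1{8\Delta^2},\qquad R=\frac g\tau,\qquad \ell=\lfloor N/R\rfloor .$$

**Tests.** Partition the edges of $H$ into $2\Delta$ matchings. Write each matching in an $R\times\ell$ array, leaving cells empty as needed. It fits because $R\ell\ge N/2$.

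A *test* chooses a matching, $g$ rows of its array, and a cyclic shift of each chosen row. After shifting, every column whose $g$ chosen cells are all nonempty gives a *batch*, consisting of the $2g$ endpoints of those edges. The batches of a test are disjoint. The number of tests is
$$B=2\Delta\binom Rg\ell^g=2^{O(\log^2N)} .$$

**Replacements.** We grow the graph from a *current clique* $Q$ of size $\chi$. To *replace* a set $D\subseteq Q$, add a clique $A$ of $|D|$ new vertices and join it to $Q\setminus D$. The current clique becomes $(Q\setminus D)\cup A$. This operation preserves chordality and keeps the clique number, and hence the chromatic number, equal to $\chi$.

The vertices of the current clique are *active*, *reserve* or *retired*. Initially $N$ are active and the rest are reserve. A *stage* consists of three steps.

1. Replace the active vertices by $N$ new active vertices, and designate $k$ of them as *weighted*.
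2. Replace these by a copy $X$ of $V(H)$, which becomes active.
3. For each test, start a separate branch from the current clique. In that branch, replace the batches of the test in $X$, one after another, each by $g$ active and $g$ retired vertices. Then activate reserve vertices until there are again $N$ active vertices.

Each branch continues with its own copy of the next stage, for $T$ stages in all. The reserve suffices because $\chi\ge(T+1)N$. Retired vertices are never replaced, so those created along any sequence of branches form a clique.

A weighted vertex of stage $t$ has weight $B^{1-t}$. All other vertices have weight zero. Suppose we follow $T$ independent uniformly random tests. The cost of a coloring is then exactly the expected sum of the levels of the $Tk$ weighted vertices that we meet.

The instance has size $2^{O(N^{0.9}\log^2N)}=2^{o(\nu)}$ and can be built in time polynomial in its size.

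### B.3 Proof of Theorem 2

Let $H_2$ denote the binary entropy function.

**Satisfiable formulas.** We have $H_2(0.12)>0.529$ and $2^m\ge N^{1.9}$. For large $N$, the number of colors of level at most $0.12m$ is therefore at least $2^{0.529m}\ge N\ge k$. Choose $k$ such colors. Put them on active vertices of the initial clique, and complete its coloring arbitrarily.

In each replacement, reuse the colors of $D$ on $A$. In Step 1, put the chosen colors on the weighted vertices. In Step 2, put them on an independent set of $H$. Each batch then holds at most $g$ chosen colors, so in Step 3 they can all be placed on active vertices. This can be repeated in every stage, and so
$$\mathrm{OPT}\le0.12\,mTk. \tag{11}$$

**Unsatisfiable formulas.** Fix any proper coloring. Let $P$ be the set of colors of level at most $0.49m$, so $|P|\le2^{H_2(0.49)m}$. Call a vertex *cheap* if its color is in $P$. A clique of size $\chi$ has between $|P|-s$ and $|P|$ cheap vertices. Hence in every replacement,
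$$\#\{\text{cheap vertices in }A\}\ \ge\ \#\{\text{cheap vertices in }D\}-s. \tag{12}$$

Call a copy of a stage *rich* if at least $3\alpha k$ of its weighted vertices are cheap. We show that a rich stage retires many cheap vertices on average.

Since $H$ has an independent set of size at least $N/(\Delta+1)$, we have $\alpha k>N/(2\Delta)\ge s$. By (12), the set $X$ of a rich stage has at least $2\alpha k$ cheap vertices. Mark each edge of $H$ whose endpoints are both cheap in $X$. Deleting one endpoint of each marked edge from the cheap vertices leaves an independent set of $H$. So more than $\alpha k$ edges are marked.

Some matching therefore has at least $N/(4\Delta^2)\ge2\tau R\ell$ marked edges. At least $\tau R=g$ rows of its array then contain $\tau\ell$ or more marked edges each. Fix $g$ such rows. A random test chooses this matching and these rows with probability at least $(2\Delta\,2^R)^{-1}$. The shifts are independent, so the expected number of batches consisting entirely of cheap vertices is at least
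$$\frac{\tau^g\ell}{2\Delta\,2^R}\ \ge\ N2^{-Kg},$$
where $K$ depends only on $\Delta$. By (12), the replacement of such a batch contains at least $2g-s=g+1$ cheap vertices. At least one of them is retired.

Now follow $T$ random tests, and let $Y$ be the number of rich stages met. Whether a stage is rich, and how its set $X$ is colored, are determined before its own test is chosen. The retired vertices form a clique, so at most $|P|$ of them are cheap. Thus $N2^{-Kg}\,\mathbb EY\le|P|$, which gives
$$\frac{\mathbb EY}{T}\le 8\cdot2^{K(cm+2)-(1-H_2(0.49))m}.$$
Choose $c<(1-H_2(0.49))/K$. Then $\mathbb EY=o(T)$.

In a stage that is not rich, at least $(1-3\alpha)k$ weighted vertices have level above $0.49m$. So for large $N$,
$$\mathrm{OPT}\ge(1-o(1))(1-3\alpha)\,0.49\,mTk>0.48\,mTk. \tag{13}$$

By (11) and (13), a polynomial-time $4$-approximation would decide satisfiability in time $2^{o(\nu)}$. This contradicts ETH. ∎
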